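# Sharp Memory Limits of Prompt Tuning in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen transformer can absorb only a bounded amount of information from a prompt, however long the prompt is. The known bounds on the number of input/output pairs that can be memorized in this way are exponential in the embedding dimension $d$. We prove bounds that do not depend on $d$, and show that the governing parameter is the maximal size $\rho$ of the attention logits. When the other parameters of the network are polynomial in $\rho$, the largest capacity is $e^{\rho+O(\log\rho)}$ pairs with masked attention and $e^{2\rho+O(\log\rho)}$ pairs with unmasked attention. We also determine how much information a prompt carries at precision $\varepsilon$. For one attention head in high dimension, it is $\Theta(d\,e^{\rho}\log\rho/\varepsilon)$ bits. For a fixed transformer and $\varepsilon\to0$, it is polylogarithmic in the masked case and at most $\varepsilon^{-2/3+o(1)}$ in the unmasked case. The exponent $2/3$ cannot be lowered.

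## 1 Introduction

Prompt tuning adapts a pretrained transformer (Vaswani et al., 2017) by placing a learned sequence of vectors, the pre-prompt, in front of every input (Lester et al., 2021). The weights stay frozen, so everything the model learns about the new task must pass through the pre-prompt.

Meyer et al. (2025) proved that lengthening the pre-prompt eventually stops helping. Consider tokens of norm at most $r$ in $\mathbb R^d$, and a transformer with Lipschitz constant $L_W$ for the Wasserstein distance $W_q$. They cover the set of all pre-prompts by

$$\exp\Big(\big(6L_Wr/\varepsilon\big)^d\big(1+\log(1+(4L_Wr/\varepsilon)^q)\big)\Big)$$

balls. They deduce that most lists of $k$ output distributions are inaccessible once $k$ exceeds a threshold of order $(2L_Wr)^d\log(1/\varepsilon)$. This leaves two questions open.

*Can the memory of a transformer really be exponential in its dimension? If not, what determines it?*

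We show that, for given norms of the weights and hidden states, the number of memorizable pairs is bounded independently of $d$. It is exponential in the size of the attention logits, and the exponent doubles when the causal mask is removed.

### 1.1 Contributions

- **A dimension-free limit.** For every transformer and pre-prompts of unrestricted length, the proportion of accessible outputs decays exponentially beyond a threshold independent of $d$ (Section 4.2). This holds for the standard objective, which scores only the outputs at the input positions.
- **The optimal dependence on the precision.** For the same objective, a pre-prompt carries $O(\varepsilon^{-2/3}\log^2(1/\varepsilon))$ bits, and polylogarithmically many under a causal mask (Section 4.3). The Wasserstein covering uses more than $\varepsilon^{-d}$ bits, up to a constant.
- **The optimal threshold for output distributions.** In the formulation of Meyer et al. (2025), with $q<d$ and small $\varepsilon$, we lower the threshold from order $(2L_Wr)^d\log(1/\varepsilon)$ to $k=2$ (Section 4.4).
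- **Matching constructions.** One layer attains our masked information bound up to an absolute constant. Two unmasked layers attain the factor $e^{2\rho}$ and approach the exponent $2/3$ (Section 5).

### 1.2 Related Works

**Limits of Prompting.** Wang et al. (2023) and Hu et al. (2025) construct transformers for which prompt tuning is universal, and prove limitations for one layer. The closest work to ours is Meyer et al. (2025), from which we take the problem and the strategy of comparing a covering of the pre-prompts with the size of the output space. Meyer et al. (2026) apply this strategy to generated text. Their threshold for unrestricted prompts is again exponential in $d$. Yu et al. (2026) show that a long hard prompt can force the same answer on different queries. A similar effect drives Section 4.4.

**Compression of One Attention Head.** Liberty et al. (2026) and Cohen (2026) approximate a head, uniformly over queries, by a subset of its tokens. Cohen's subsets have $O(e^{\bar\rho}\sqrt{d\log(2+\bar\rho)}/\varepsilon)$ tokens, where $\bar\rho\le2\rho$ is computed from centred keys. This is a description of length about $d^{3/2}e^{\bar\rho}/\varepsilon$. Chen et al. (2026) obtain the dependence $e^{(1\pm o(1))\rho}$ for the space used by streaming algorithms with per-query guarantees. The role of $e^\rho$ for one head is therefore known. For one head, our contribution is the number of bits needed for a uniform guarantee, up to an absolute constant. These single-head results do not cover deep unmasked transformers, in which the keys and values of the pre-prompt depend on the input.

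**Origin of the Techniques.** Tensor features for the exponential kernel (Karnin and Liberty, 2019), recentring, and lower bounds from nearly orthogonal keys are standard in that literature. The Gaussian width estimate in Appendix A also appears in Cohen (2026). Appendix C uses Taylor truncation, in the spirit of the polynomial method of Alman and Song (2023), and Maurey's sampling argument (Pisier, 1981). Appendix F adapts the idea of using nearly orthogonal ridge functions from lower bounds for shallow networks (Barron, 1993; Siegel and Xu, 2024).

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $B^d(r)$ for the closed ball of radius $r$. A sequence of tokens is a matrix with one token per column. Its largest column norm is $\|X\|_{2,\infty}$, and $[P,X]$ denotes concatenation. The set of sequences of $n$ tokens in $B^d(r)$ is $\mathcal X_n$. A *pre-prompt* is any element of $\bigcup_{n\ge0}\mathcal X_n$.

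Logarithms are natural. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

## 2 Standard and Masked Transformers

### 2.1 The Transformer Architecture

We use the architecture of Meyer et al. (2025). For a context $Z=[z_1,\dots,z_n]$ and a vector $w$, let

$$\operatorname{av}(Z,w)=\frac{\sum_j z_j\,e^{\langle z_j,w\rangle}}{\sum_j e^{\langle z_j,w\rangle}}.$$

**Definition 2.1 (Transformer).** A transformer $\tau$ is a composition of $l$ layers with $h$ heads each. Layer $\ell$ sends a token $x$ with context $Z$ to

$$\mathcal L_\ell(x,Z)=\operatorname{MLP}_\ell\Big(x+\sum_{i=1}^h V_\ell^i\operatorname{av}(Z,A_\ell^ix)\Big).$$

In each head, $A=W_{\mathrm k}^\top W_{\mathrm q}$ and $V=W_{\mathrm o}W_{\mathrm v}$, with $W_{\mathrm k},W_{\mathrm q}\in\mathbb R^{s\times d}$ and $W_{\mathrm v},W_{\mathrm o}^\top\in\mathbb R^{s'\times d}$. Each MLP has the form $z\mapsto z+W_2\operatorname{ReLU}(W_1z+b_1)+b_2$.

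The transformer is *unmasked* if the context is the whole sequence. It is *masked* if the context consists of the tokens up to and including $x$. We set $d_0=\min(d,s+s')$.

### 2.2 The Lipschitz Constant of Transformers

Let $\lambda_\ell\ge1$ be a Lipschitz constant of $\operatorname{MLP}_\ell$, and let $v_\ell=\sum_i\|V^i_\ell\|$. Put $r_0=r$. Let $r_\ell>0$ bound the norm of the tokens leaving layer $\ell$, over all sequences with tokens in $B^d(r)$. The choice $r_\ell=\|\operatorname{MLP}_\ell(0)\|+\lambda_\ell(1+v_\ell)r_{\ell-1}$ is always valid. The *logit bound* is

$$\rho=\max\Big\{1,\ \max_{\ell,i}\|A^i_\ell\|\,r_{\ell-1}^2\Big\}.$$

We also define

$$L_\ell=\lambda_\ell\big(1+(1+2\rho)v_\ell\big),\qquad g_\ell=\lambda_\ell v_\ell r_{\ell-1},\qquad L=\prod_\ell L_\ell,\qquad G=r+\sum_\ell g_\ell\prod_{j>\ell}L_j.$$

These quantities involve only norms, and neither the dimension nor the sequence length. At fixed depth, $L$ and $G$ are polynomials in $\rho$ and the other norms. By contrast, the general estimate of $L_W$ contains a factor $e^{2\rho}$ per layer (Castin et al., 2024). We use $G$ through the implication

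$$\Delta_0=0\ \text{ and }\ \Delta_\ell\le L_\ell\Delta_{\ell-1}+g_\ell\eta\ \text{ for all }\ell\quad\Longrightarrow\quad\Delta_\ell\le G\eta\ \text{ for all }\ell.\tag{1}$$

**Lemma 2.2 (Stability).** In (a) and (b), let all tokens lie in $B^d(r_{\ell-1})$.

(a) If $\|x-x'\|\le\delta$ and $\|Z-Z'\|_{2,\infty}\le\delta$, then $\|\mathcal L_\ell(x,Z)-\mathcal L_\ell(x',Z')\|\le L_\ell\delta$. In particular, $\tau$ is $L$-Lipschitz on each $\mathcal X_n$.

(b) If $Z$ has $n\ge1$ tokens and $U$ has $m$ tokens, then $\|\mathcal L_\ell(x,[Z,U])-\mathcal L_\ell(x,Z)\|\le 2g_\ell e^{2\rho}m/n$.

(c) Appending $X\in\mathcal X_m$ to $P\in\mathcal X_n$ moves the state of each token of $P$, at each layer, by at most $2Ge^{2\rho}m/n$.

*Proof.* (a) Each logit moves by at most $2\rho\delta/r_{\ell-1}$. The derivative of the softmax at weights $(p_j)$ in direction $(t_j)$ is $(p_j(t_j-\sum_ip_it_i))_j$. Its $\ell_1$ norm is at most the standard deviation of $t$ under $p$, hence at most $\max_j|t_j|$. So each average moves by at most $\delta+2\rho\delta$.

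(b) The logits lie in $[-\rho,\rho]$, so $U$ receives weight at most $e^{2\rho}m/n$. Each average moves by at most $2r_{\ell-1}$ times this weight.

(c) In the masked case the states do not move. Otherwise, combine (a), (b) and (1). ∎

## 3 Covering Numbers

Let $\mathcal N(T,\|\cdot\|,\delta)$ be the least number of closed balls of radius $\delta$ that cover $T$. We use two elementary facts. First, $\mathcal N(B^d(r),\|\cdot\|,\delta)\le(1+2r/\delta)^d$ (Vershynin, 2018, Section 4.2). Second, by the Gilbert–Varshamov bound, there are at least $e^{n/8}$ binary words of length $n$ at pairwise Hamming distance at least $n/4$.

For a compact set $T=-T$ in a Hilbert space, define

$$\|x\|_T=\sup_{t\in T}\langle x,t\rangle,\qquad J(T)=\int_0^\infty\sqrt{\log\mathcal N(T,\|\cdot\|,\delta)}\,\mathrm d\delta .$$

**Proposition 3.1 (Ledoux and Talagrand, 1991, Chapters 3 and 11).** Let $T=-T\subset\mathbb R^N$ be compact. Let $\mathrm{gw}(T)=\mathbb E\|\xi\|_T$ for a standard Gaussian vector $\xi$. Then $\mathrm{gw}(T)\le CJ(T)$, and for every $\delta>0$,

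$$\log\mathcal N(\operatorname{conv}T,\|\cdot\|,\delta)\le C\frac{\mathrm{gw}(T)^2}{\delta^2},\qquad\log\mathcal N(B^N(1),\|\cdot\|_T,\delta)\le C\frac{\mathrm{gw}(T)^2}{\delta^2}.$$

These are Dudley's inequality, Sudakov's inequality, and the dual Sudakov inequality of Pajor and Tomczak-Jaegermann. Composing the last two turns $\delta^{-2}$ into $\delta^{-1}$.

**Lemma 3.2.** Let $T=-T$ be a compact subset of a Hilbert space. Then $\operatorname{conv}T$ splits into at most $\exp(CJ(T)^2/\delta)$ classes of $\|\cdot\|_T$-diameter at most $\delta$.

*Proof.* In finite dimension, cover $\operatorname{conv}T$ by Euclidean balls of radius $\sqrt\delta$. Then cover each of them by $\|\cdot\|_T$-balls of radius $\delta$. Each step uses at most $\exp(CJ(T)^2/\delta)$ balls.

In general, compactness gives a finite-rank orthogonal projection $\Pi$ with $\|t-\Pi t\|\le\sqrt\delta$ on $T$, hence on $\operatorname{conv}T$. Then $|\langle S,t\rangle-\langle\Pi S,\Pi t\rangle|\le\delta$ for $S\in\operatorname{conv}T$ and $t\in T$. Since $J(\Pi T)\le J(T)$, the finite-dimensional case gives classes of diameter $4\delta$. Rescale $\delta$. ∎

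The next proposition is our main tool. It counts the contexts that one head can tell apart.

**Proposition 3.3 (One Head).** Let $\rho\ge1$, $m\ge 1$ and $0<\eta\le1$. The finite sequences of vectors in $B^{d_0}(1)$ split into at most

$$\log(3m)\,\exp\big(Cd_0\,e^\rho\log(2\rho)/\eta\big)$$

classes with the following property. If $Z$ and $Z'$ are in the same class, $\|w\|\le1$, and $U$ consists of between $1$ and $m$ vectors of $B^{d_0}(1)$, then

$$\|\operatorname{av}([Z,U],\rho w)-\operatorname{av}([Z',U],\rho w)\|\le\eta.$$

*Sketch of Proof.* The numerator and denominator of the softmax are linear functions of one point in a convex hull of tensor features, to which Lemma 3.2 applies. The denominator can be small, so a direct application costs $e^{2\rho}$. Recentring the queries at the proximal point of the log-partition function reduces the cost to $e^\rho$. Appendix A gives the complete argument.

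Short pre-prompts can be covered directly, as in Meyer et al. (2025).

**Lemma 3.4 (Short Pre-Prompts).** The pre-prompts of length at most $n$ split into at most $(2+4Lr/\varepsilon)^{dn}$ classes. Two pre-prompts in a class have the same length, and $\|\tau([P,X])-\tau([P',X])\|_{2,\infty}\le\varepsilon$ for all $X\in\mathcal X_m$.

*Proof.* Split $B^d(r)$ into at most $(1+4Lr/\varepsilon)^d$ cells of diameter at most $\varepsilon/L$. Record the cell of each token, pad with a blank symbol, and apply Lemma 2.2(a). ∎

## 4 The Memorization Capability of Transformers

Section 4.1 defines the quantities we study, and Section 4.2 contains the main theorem. Section 4.3 treats high precision. Section 4.4 returns to output distributions.

### 4.1 Accessible Outputs

For a pre-prompt $P$ and an input $X\in\mathcal X_m$, let $f_P(X)$ be the last $m$ columns of $\tau([P,X])$.

**Definition 4.1 (Accessibility and Capacity).** Given inputs $X^1,\dots,X^k\in\mathcal X_m$, a list $(Y^1,\dots,Y^k)\in\mathcal X_m^k$ is *$\varepsilon$-accessible* if some pre-prompt $P$ satisfies $\|f_P(X^i)-Y^i\|_{2,\infty}\le\varepsilon$ for all $i$. The *capacity* $K_m(\varepsilon)$ is the largest $k$ for which some inputs make at least half of $\mathcal X_m^k$, by volume, $\varepsilon$-accessible.

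**Definition 4.2 (Prompt Entropy).** Consider the partitions of the set of all pre-prompts in which any two members of a class satisfy

$$\sup_{X\in\mathcal X_m}\|f_P(X)-f_{P'}(X)\|_{2,\infty}\le\varepsilon.$$

The *prompt entropy* $H_m(\varepsilon)$ is the logarithm of the least number of classes in such a partition.

Up to a factor $\log2$, this is the number of bits needed to describe the effect of a pre-prompt on all inputs at once.

### 4.2 The Limit on the Amount of Information a Transformer Can Memorize

**Theorem 4.3.** Let $\tau$ be any transformer, let $0<\varepsilon\le r$, and set

$$E=lh\Big(C\,d_0\,e^{\rho}\log(2\rho)\,\frac G\varepsilon+\log\log(3m)\Big).$$

(a) If $\tau$ is masked or has a single layer, then $H_m(\varepsilon)\le E$.

(b) If $\tau$ is unmasked, then

$$H_m(\varepsilon)\le E+4dm\,e^{2\rho}\,\frac G\varepsilon\,\log\Big(2+\frac{4Lr}\varepsilon\Big).$$

*Sketch of Proof.*

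- Under a mask, the states of the pre-prompt do not depend on the input. We apply Proposition 3.3 to each head and propagate the errors with (1).
- Without a mask, the states of a pre-prompt longer than $4me^{2\rho}G/\varepsilon$ barely depend on the input, so the same classes work.
- Shorter pre-prompts are counted by Lemma 3.4.

Appendix B gives the complete argument.

**Corollary 4.4 (Dimension-Free Threshold).** Let $\varepsilon\le r/3$. For any $k$ inputs of length $m$, the proportion of $\varepsilon$-accessible outputs is at most

$$\min\Big\{(2/3)^{dm(k-K)},\ e^{H_m(\varepsilon)}(2\varepsilon/r)^{dmk}\Big\},$$

where

$$K=\begin{cases}C\,lh\,\dfrac Gr\cdot\dfrac{e^\rho\log(2\rho)+\log\log(3m)}m&\text{if $\tau$ is masked or has a single layer,}\\[3mm] C\,\dfrac Gr\,\big(lh+\log(2L)\big)\,e^{2\rho}&\text{otherwise.}\end{cases}$$

In particular, $K_m(\varepsilon)\le K+2$.

*Proof.* Take an optimal partition at precision $\delta$ and one representative per class. Each of the $mk$ columns of an accessible list lies within $\varepsilon+\delta$ of the corresponding output of a single representative. The proportion is therefore at most $e^{H_m(\delta)}((\varepsilon+\delta)/r)^{dmk}$. The choice $\delta=\varepsilon$ gives the second bound. The choice $\delta=r/3$ gives the first, because Theorem 4.3 and $d_0\le d$ imply $H_m(r/3)\le dmK\log(3/2)$. ∎

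In other words, the information in a pre-prompt grows at most linearly with $d$. So does the information needed to specify one output, and the dimension cancels.

### 4.3 The Limit at High Precision

Theorem 4.3 is uniform in the dimension. For one fixed transformer, the dependence on $\varepsilon$ is milder.

**Theorem 4.5.** Fix $\tau$, $r$ and $m$. As $\varepsilon\to0$,

$$H_m(\varepsilon)=\begin{cases}O\big(\log^{d_0+1}(1/\varepsilon)\big)&\text{if $\tau$ is masked,}\\ O\big(\varepsilon^{-2/3}\log^2(1/\varepsilon)\big)&\text{if $\tau$ is unmasked.}\end{cases}$$

*Sketch of Proof.* Up to error $\varepsilon$, a head sees its context only through moments of order $O(\log(1/\varepsilon))$. This settles the masked case. Without a mask, the input moves each of the $n$ pre-prompt tokens by $O(1/n)$. The average effect of these moves can be estimated from about $(n\varepsilon)^{-2}$ sampled tokens. We record either this sample or all $n$ tokens, and $\min\{n,(n\varepsilon)^{-2}\}\le\varepsilon^{-2/3}$. Appendix C gives the complete argument.

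### 4.4 The Limit for Output Distributions

Meyer et al. (2025) state their length-independent theorem for the empirical measure $\mathrm M(\tau([P,X]))$ of all output tokens, including those of the pre-prompt. Their proof measures proportions inside a separated family of distributions, and we do the same.

Fix $q\ge1$. Let $\mathcal Y$ be a finite family of probability measures on $B^d(r)$ at pairwise $W_q$ distance greater than $3\varepsilon$. Call $(\nu_1,\dots,\nu_k)\in\mathcal Y^k$ *$\varepsilon$-accessible* if some $P$ satisfies $W_q(\mathrm M(\tau([P,X^i])),\nu_i)\le\varepsilon$ for all $i$.

**Theorem 4.6.** Let $\tau$ be masked or unmasked, and set

$$n_1=m\max\{8e^{2\rho}G/\varepsilon,\ (4r_l/\varepsilon)^q\}.$$

For every $k$ and all inputs in $\mathcal X_m$, at most $|\mathcal Y|+(2+4Lr/\varepsilon)^{dn_1}$ elements of $\mathcal Y^k$ are $\varepsilon$-accessible.

Moreover, there are families with $\log|\mathcal Y|\ge\frac1{16}\big((r/(12\varepsilon))^d-1\big)$. For any such family, if $q<d$ and $\varepsilon$ is small enough, the accessible proportion is at most $2|\mathcal Y|^{1-k}$ for every $k$.

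Thus almost no pair of output distributions is accessible. The bound $2|\mathcal Y|^{1-k}$ is optimal up to the factor $2$, since the identity transformer reaches every constant list $(\nu,\dots,\nu)$ with a long enough pre-prompt.

*Sketch of Proof.* A long pre-prompt produces nearly the same distribution for all inputs, so it reaches only constant lists. Lemma 3.4 counts the other pre-prompts. Appendix D gives the complete argument.

## 5 Matching Lower Bounds with One and Two Layers

### 5.1 Dependence on the Logit Bound

**Theorem 5.1.** Let $r=1$, $\rho\ge144$, $0<\varepsilon\le1/100$, and $d\ge C(\rho^2+\varepsilon^{-4})(\rho+\log(1/\varepsilon))$. There exist single-head transformers of dimension $d$ and logit bound $\rho$ of each of the following kinds.

(a) One layer, masked or not, with $G=2$ and $H_1(\varepsilon)\ge c\,d\,e^\rho\log\rho/\varepsilon$.

(b) One layer, masked or not, with $G,L\le C\rho^2$ and $K_m(\varepsilon)\ge\lfloor\varepsilon e^\rho/(250\rho m)\rfloor$ for every $m$.

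(c) Two unmasked layers, with $G,L\le C\rho^{7/2}$ and $K_1(\varepsilon)\ge\lfloor\varepsilon e^{2\rho}/(1500\rho)\rfloor$.

Part (a) matches Theorem 4.3(a) up to an absolute constant. To interpret (b) and (c), consider transformers of any dimension with $l,h,L,G/r\le\rho^4$, and let $\rho\to\infty$. Together with Corollary 4.4, they give

$$\max_{\tau\text{ masked}}K_1(r/100)=e^{\rho+O(\log\rho)},\qquad\max_{\tau\text{ unmasked}}K_1(r/100)=e^{2\rho+O(\log\rho)}.$$

*Sketch of Proof.* With nearly orthogonal keys, the right token has logit about $\rho$ and the others about $0$. One layer can therefore retrieve one token among about $e^\rho$. With two unmasked layers, each stored token first reads the input and checks whether it matches. It then sets its key so that its logit in the second layer is about $\rho$ if it matches, and about $-\rho$ otherwise. This doubles the gap. Appendix E gives the complete argument.

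### 5.2 Dependence on the Precision

**Theorem 5.2.** For every $\gamma>0$, there is an unmasked two-layer single-head transformer, with $r=2$, such that $H_1(\varepsilon)\ge\varepsilon^{-2/3+\gamma}$ for all small enough $\varepsilon$.

*Sketch of Proof.* We place each of the $n$ pre-prompt tokens at the kink of a ReLU. Each then adds a ridge function of size about $n^{-2}$ to the output. These functions have nearly orthogonal high-frequency components, so $e^{cn}$ pre-prompts give outputs at mutual distance almost $n^{-3/2}$. Appendix F gives the complete argument.

## 6 Conclusion

The number of pairs that prompt tuning can store is bounded in terms of norms alone. Its worst-case growth is $e^\rho$ with a causal mask and $e^{2\rho}$ without one. The mask also separates polylogarithmic from polynomial growth of the prompt entropy at high precision.

These are worst-case statements, and the polynomial factors in the capacity remain undetermined. For a particular transformer with small $d$ and large $\rho$, the Wasserstein bound may still be smaller at a given precision. The logit bounds that Cohen (2026) measures in language models are large, so numerical predictions for those models would require additional assumptions on their keys and queries.

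## A Proof of Proposition 3.3

Set $\theta=\eta/4$. The empty sequence forms its own class. For a nonempty $Z=[z_j]$, put

$$D(w)=\sum_je^{\rho\langle z_j,w\rangle},\qquad F(w)=\sum_j(1,z_j)\,e^{\rho\langle z_j,w\rangle}.$$

With $R(a,b)=b/a$, we have $\operatorname{av}(Z,\rho w)=R(F(w))$. Both $D$ and $F$ are additive under concatenation. If $a,a'>0$ and $\|b'\|\le a'$, then

$$\|R(a,b)-R(a',b')\|=\frac{\|b-b'+(a'-a)b'/a'\|}a\le\frac{2\|(a,b)-(a',b')\|}a.\tag{2}$$

**Step 1: the centre.** The function $\psi=\log D$ is convex and $\rho$-Lipschitz. Let $w_*$ minimize $\psi(w)+\frac\rho2\|w\|^2$ over $\mathbb R^{d_0}$. Then $\nabla\psi(w_*)=-\rho w_*$, so $\|w_*\|\le1$. For $\|w\|\le1$, convexity gives

$$\psi(w)-\psi(w_*)\ge-\rho\langle w_*,w-w_*\rangle=\tfrac\rho2\big(\|w-w_*\|^2+\|w_*\|^2-\|w\|^2\big)\ge\tfrac\rho2\big(\|w-w_*\|^2-1\big).$$

Fix a $\frac1{3\rho}$-net of $B^{d_0}(1)$, contained in this ball, with at most $(1+6\rho)^{d_0}$ points. Let $w_0$ be a net point nearest to $w_*$. Replacing $w_*$ by $w_0$ changes the leftmost expression by at most $1/3$ and the rightmost by at most $2/3$. Hence

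$$e^{\rho\|w-w_0\|^2/2}\le e^{\rho/2+1}\,\frac{D(w)}{D(w_0)}\qquad\text{for all }\|w\|\le1.\tag{3}$$

**Step 2: the features.** Let

$$\phi(z)=e^{-\rho\|z\|^2/2}\bigoplus_{t\ge0}\sqrt{\rho^t/t!}\;z^{\otimes t}.$$

Then $\langle\phi(z),\phi(z')\rangle=e^{-\rho\|z-z'\|^2/2}$. In particular, $\|\phi(z)\|=1$ and $\|\phi(z)-\phi(z')\|\le\sqrt\rho\,\|z-z'\|$. The set

$$T=\{u\otimes\phi(z):u\in B^{d_0+1}(1),\ z\in B^{d_0}(2)\}$$

is compact, symmetric and contained in the unit ball. Covering the two factors separately gives $\mathcal N(T,\|\cdot\|,\delta)\le(9\sqrt\rho/\delta)^{3d_0}$ for $\delta\le1$. Thus $J(T)^2\le Cd_0\log(2\rho)$.

Associate with $Z$ the point

$$S=\sum_j\frac{e^{\rho\langle z_j,w_0\rangle}}{D(w_0)}\;\frac{e^{\rho(\|z_j\|^2-1)/2}}{\sqrt2}\,(1,z_j)\otimes\phi(z_j)\ \in\ \operatorname{conv}T.$$

Expanding the inner product shows that, for all $u$ and $w$,

$$\frac{\langle u,F(w)\rangle}{D(w_0)}=\sqrt2\,e^{\rho/2}\,e^{\rho\|w-w_0\|^2/2}\,\big\langle S,\ u\otimes\phi(w-w_0)\big\rangle.\tag{4}$$

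**Step 3: the classes.** We classify $Z$ by three records:

1. the net point $w_0$;
2. the class of $S$ in Lemma 3.2, with $\delta=\theta/(\sqrt2e^{\rho+1})$;
3. the integer $\lfloor\psi(w_0)/\theta\rfloor$ if $\psi(w_0)<3\rho+\log(m/\theta)$, and the symbol "large" otherwise.

Since $\psi(w_0)\ge-\rho$, the third record takes at most $C\rho\log(3m)/\theta^2$ values. Multiplying the three counts gives the announced bound.

**Step 4: the error.** Let $Z$ and $Z'$ have the same records, and set $\beta=D(w_0)/D'(w_0)$. For $\|u\|,\|w\|\le1$, the tensor $u\otimes\phi(w-w_0)$ belongs to $T$. So (4) and (3) give

$$\|F(w)-\beta F'(w)\|\le\sqrt2e^{\rho+1}\delta\,D(w)=\theta D(w).$$

Let $D_U$ and $F_U$ be the sums associated with $U$, and omit the argument $w$. By (2),

$$\|R(F+F_U)-R(\beta F'+F_U)\|\le2\theta.$$

Both $R(\beta F'+F_U)$ and $R(F'+F_U)$ are convex combinations of $R(F')$ and $R(F_U)$, which lie in the unit ball. The weights on $R(F_U)$ are $D_U/(\beta D'+D_U)$ and $D_U/(D'+D_U)$. These weights differ by at most $\theta$, for the following reasons.

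- If the third record is an integer, then $|\log\beta|\le\theta$, and the weight is a $1$-Lipschitz function of $\log\beta$.
- If it is "large", then $D'(w)\ge e^{-2\rho}D'(w_0)$ shows that $D'$ and $\beta D'$ are both at least $me^\rho/\theta\ge D_U/\theta$. Both weights then lie in $[0,\theta]$.

Therefore $\|R(F+F_U)-R(F'+F_U)\|\le4\theta=\eta$. ∎

## B Proof of Theorem 4.3

Set $\eta=\varepsilon/G\le1$. Let $Z_\ell$ be the sequence leaving layer $\ell$ when $\tau$ is run on $P$ alone, with $Z_0=P$.

Consider a head $(A,V)$ of layer $\ell$. Let $\Pi$ be the orthogonal projection onto the span of the rows of its matrices $W_{\mathrm k}$ and $W_{\mathrm v}$. This space has dimension at most $d_0$, and $\Pi A=A$, $V\Pi=V$. For $\|x\|\le r_{\ell-1}$, the vector $w=r_{\ell-1}Ax/\rho$ has norm at most $1$, and

$$V\operatorname{av}(Z,Ax)=r_{\ell-1}\,V\operatorname{av}(\Pi Z/r_{\ell-1},\rho w).$$

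We classify $P$ by the class of $\Pi Z_{\ell-1}/r_{\ell-1}$ in Proposition 3.3, for each of the $lh$ heads. This gives at most $e^E$ classes. If $P$ and $P'$ share a class, then

$$\|\mathcal L_\ell(x,[Z_{\ell-1},U])-\mathcal L_\ell(x,[Z'_{\ell-1},U])\|\le g_\ell\eta\tag{5}$$

whenever $U$ has between $1$ and $m$ tokens, and these tokens and $x$ lie in $B^d(r_{\ell-1})$.

Fix an input $X$. Let $[\tilde Z_\ell,U_\ell]$ and $[\tilde Z'_\ell,U'_\ell]$ be the states in the runs on $[P,X]$ and $[P',X]$.

**(a)** Here $\tilde Z_{\ell-1}=Z_{\ell-1}$ for every $\ell\le l$, and likewise for $P'$. Put $\Delta_\ell=\|U_\ell-U'_\ell\|_{2,\infty}$. First replace $U_{\ell-1}$ by $U'_{\ell-1}$, using Lemma 2.2(a). Then replace $Z_{\ell-1}$ by $Z'_{\ell-1}$, using (5). This gives $\Delta_\ell\le L_\ell\Delta_{\ell-1}+g_\ell\eta$. By (1), $\Delta_l\le\varepsilon$.

**(b)** Suppose that both pre-prompts have length at least $n_0=4me^{2\rho}/\eta$. Put

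$$\Delta_\ell=\max\big\{\|\tilde Z_\ell-Z_\ell\|_{2,\infty},\ \|\tilde Z'_\ell-Z'_\ell\|_{2,\infty},\ \tfrac12\|U_\ell-U'_\ell\|_{2,\infty}\big\}.$$

By Lemma 2.2(a) and (b), the first two terms are at most $L_\ell\Delta_{\ell-1}+g_\ell\eta/2$. For the third, set $\bar U=(U_{\ell-1}+U'_{\ell-1})/2$, and apply layer $\ell$ to the four sequences

$$[\tilde Z_{\ell-1},U_{\ell-1}],\qquad[Z_{\ell-1},\bar U],\qquad[Z'_{\ell-1},\bar U],\qquad[\tilde Z'_{\ell-1},U'_{\ell-1}].$$

By Lemma 2.2(a) and (5), consecutive results differ on the last $m$ tokens by at most $L_\ell\Delta_{\ell-1}$, $g_\ell\eta$ and $L_\ell\Delta_{\ell-1}$. Hence $\Delta_\ell\le L_\ell\Delta_{\ell-1}+g_\ell\eta/2$. By (1), $\|U_l-U_l'\|_{2,\infty}\le G\eta=\varepsilon$.

By Lemma 3.4, the pre-prompts shorter than $n_0$ need at most $(2+4Lr/\varepsilon)^{dn_0}$ further classes. The sum of the two counts is at most twice their product, and the factor $2$ is absorbed by the constant in $E$. ∎

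## C Proof of Theorem 4.5

In this appendix, implicit constants depend on $\tau$, $r$ and $m$. The *cost* of a record is the logarithm of the number of values it can take.

**Masked case.** We replace Lemma 3.2 in Appendix A. For $\|z\|\le1$, the components of $\phi(z)$ of order greater than $t$ have total squared norm at most $\sum_{j>t}\rho^j/j!\le e^{2\rho}2^{-t}$. So, for some $t=O(\log(1/\delta))$, every point $S$ lies within $\delta/4$ of its projection onto a fixed subspace of dimension $(d_0+1)\binom{t+d_0}{d_0}$.

Cover the unit ball of this subspace by balls of radius $\delta/4$. This sorts the points $S$ into classes of Euclidean diameter at most $\delta$, hence of $\|\cdot\|_T$-diameter at most $\delta$. The cost is $O(\log^{d_0+1}(1/\delta))$, and the other two records cost $O(\log(1/\delta))$. Appendix B now applies with $E=O(\log^{d_0+1}(1/\varepsilon))$.

**Unmasked case.** The same argument handles lengths $n\ge n_0$, where $n_0=O(1/\varepsilon)$. Lemma 3.4 handles $n\le\varepsilon^{-2/3}$ at cost $O(\varepsilon^{-2/3}\log(1/\varepsilon))$. Assume now that $\varepsilon^{-2/3}<n<n_0$.

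For a head of layer $\ell$, let $\kappa(z,x)=(1,z)e^{\langle z,Ax\rangle}$. This function is bounded and Lipschitz on $B^d(r_{\ell-1})^2$. Let $z_j$ and $\tilde z_j(X)$ be the states of the $j$-th pre-prompt token entering the layer, without and with the input $X$. Put

$$b(x)=\frac1n\sum_j\kappa(z_j,x),\qquad\xi_j(X,x)=\kappa(\tilde z_j(X),x)-\kappa(z_j,x).$$

By Lemma 2.2, each $\xi_j$ has norm $O(1/n)$ and is $O(1)$-Lipschitz in $(X,x)$.

Draw $N=\lceil C'(n\varepsilon)^{-2}\log(1/\varepsilon)\rceil$ independent uniform indices $j_1,\dots,j_N$. By Hoeffding's inequality, at a given $(X,x)$, a given coordinate of the sample mean of the $\xi_j$ deviates from the full mean by more than $\varepsilon$ with probability at most $2\exp(-\Omega(Nn^2\varepsilon^2))$. The pairs $(X,x)$ admit an $\varepsilon$-net of size $\varepsilon^{-O(1)}$. For $C'=O(1)$ large enough, a union bound and the Lipschitz property give indices such that

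$$\Big\|\frac1n\sum_{j=1}^n\xi_j(X,x)-\frac1N\sum_{a=1}^N\xi_{j_a}(X,x)\Big\|=O(\varepsilon)\tag{6}$$

for all heads of all layers and all $(X,x)$. Fix such indices for each $P$, and record:

1. the length $n$;
2. the $N$ sampled tokens of $P$, in order, to precision $\varepsilon$;
3. for each layer, the moments $\frac1n\sum_jz_j^\alpha$ over multi-indices with $|\alpha|\le t$, to precision $\varepsilon$, where $t=O(\log(1/\varepsilon))$ satisfies $\sum_{j\ge t}\rho^j/j!\le\varepsilon$.

Each moment is bounded by $\varepsilon^{-O(1)}$. The total cost is therefore

$$O\big(N\log(1/\varepsilon)+\log^{d+1}(1/\varepsilon)\big)=O\big(\varepsilon^{-2/3}\log^2(1/\varepsilon)\big).$$

The third record determines $b$ uniformly up to $O(\varepsilon)$. This follows from the Taylor expansion of the exponential, since $\sum_\alpha|(Ax)^\alpha|/\alpha!=e^{\|Ax\|_1}=O(1)$.

Let $P$ and $P'$ have the same records, and fix $X$. We prove by induction over the layers that their corresponding sampled tokens have $O(\varepsilon)$-close states, both with and without $X$, and that the same holds for the states $u_1,\dots,u_m$ of the input tokens. This is true before the first layer. At a point $x$, a head computes the average $R(b(x))$ without the input, and

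$$R\Big(b(x)+\frac1n\sum_j\xi_j(X,x)+\frac1n\sum_{i=1}^m\kappa(u_i,x)\Big)$$

with it. Each of the three terms agrees for $P$ and $P'$ up to $O(\varepsilon)$. For the first, this follows from the moments. For the second, it follows from (6) and the induction hypothesis. For the third, it follows from the induction hypothesis alone.

The first coordinate of each argument of $R$ is at least $e^{-\rho}$. By (2), the layer maps for $P$ and $P'$ agree up to $O(\varepsilon)$ at every $x$. They are Lipschitz in $x$ by Lemma 2.2(a), which completes the induction. Thus $f_P$ and $f_{P'}$ are uniformly $O(\varepsilon)$-close, and rescaling $\varepsilon$ finishes the proof. ∎

## D Proof of Theorem 4.6

Let $P$ have length $n\ge n_1$, and couple the outputs for $X^i$ and $X^j$ position by position. By Lemma 2.2(c), the pre-prompt positions differ by at most $4Ge^{2\rho}m/n\le\varepsilon/2$. The other positions have total mass at most $m/n$ and differ by at most $2r_l$. The two output distributions therefore satisfy

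$$W_q^q\le(\varepsilon/2)^q+\frac mn(2r_l)^q\le2(\varepsilon/2)^q\le\varepsilon^q.$$

If $P$ reaches $(\nu_1,\dots,\nu_k)$, then $W_q(\nu_i,\nu_j)\le3\varepsilon$, so all the $\nu_i$ are equal. Long pre-prompts thus reach at most $|\mathcal Y|$ lists.

Two shorter pre-prompts in the same class of Lemma 3.4 give distributions within $\varepsilon$ of each other on each input. By separation, each class reaches at most one list. This proves the first claim.

Next, take a maximal subset of $B^d(r)$ with pairwise distances greater than $12\varepsilon$. Comparing volumes shows that it has at least $(r/(12\varepsilon))^d$ points. Group them into $N\ge\frac12((r/(12\varepsilon))^d-1)$ disjoint pairs. (If $N=0$, the claimed bound is trivial.) A binary word of length $N$ selects one point in each pair, and we take the uniform measure on the selected points. For words at Hamming distance at least $N/4$, any coupling moves mass at least $1/4$ by more than $12\varepsilon$. Hence $W_q\ge W_1>3\varepsilon$, and the Gilbert–Varshamov bound gives a family with $\log|\mathcal Y|\ge N/8$.

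Finally, $dn_1\log(2+4Lr/\varepsilon)=O(\varepsilon^{-q}\log(1/\varepsilon))$. If $q<d$, this is at most $\log|\mathcal Y|$ for small $\varepsilon$. At most $2|\mathcal Y|$ lists are then accessible. ∎

## E Proof of Theorem 5.1

We take $s=s'=d$. Any map that acts on each coordinate by a continuous piecewise affine function with finitely many pieces is an MLP in the sense of Definition 2.1.

If $z$ is uniform on the unit sphere of $\mathbb R^d$ and $u$ is a unit vector, then for $0\le t\le1$,

$$\mathbb P(|\langle z,u\rangle|\ge t)\le(1-t^2)^{(d-1)/2}.\tag{7}$$

Indeed, $1-\langle z,u\rangle^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$ on $[0,1]$. The substitution $y=(1-t^2)y'$ in the integral over $[0,1-t^2]$ gives (7).

Call unit vectors *$\gamma$-orthogonal* if their pairwise inner products are at most $\gamma$ in absolute value. By (7) and a union bound, $n$ independent uniform unit vectors are $\gamma$-orthogonal with probability at least $1/2$ when $d-1\ge4\gamma^{-2}\log n$. The assumption on $d$ covers every use of this fact below.

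Repeating a context does not change its averages. So, by Lemma 2.2(b), repeating the pre-prompt of a one-layer transformer makes the contribution of the input tokens to the context uniformly as small as we wish.

**(a)** Take $A=\rho I$, $V=I$ and $\operatorname{MLP}=\mathrm{Id}$, so that $G=2$. Let $n=\lfloor e^\rho/(40\varepsilon)\rfloor$ and $\gamma=\min(1/\rho,\varepsilon^2/2)$. Note that $n\ge e^\rho/(80\varepsilon)\ge e^\rho$.

For a $\gamma$-orthogonal $Z=[z_1,\dots,z_n]$, let $P_Z$ consist of many copies of $[Z,-Z]$. With enough copies, $\langle x,f_{P_Z}(x)\rangle-1$ is within $\varepsilon$, for every unit vector $x$, of

$$\Gamma_Z(x)=\frac{\sum_jt_j\sinh(\rho t_j)}{\sum_j\cosh(\rho t_j)},\qquad t_j=\langle z_j,x\rangle.$$

At a stored vector,

$$\Gamma_Z(z_i)\ge\frac{\sinh\rho}{\cosh\rho+n\cosh1}\ge\frac{e^\rho}{5n}\ge8\varepsilon.$$

Suppose instead that $|t_j|\le1-6/\rho$ for all $j$, and let $I=\{j:|t_j|>\varepsilon\}$. The Gram matrix of $(z_j)_{j\in I}$ has norm at most $1+|I|\gamma$. Hence

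$$|I|\varepsilon^2\le\sum_{j\in I}t_j^2\le1+|I|\varepsilon^2/2,$$

which gives $\sum_{j\in I}t_j^2\le2$. Since $\sinh(\rho t)/t$ increases for $t>0$, we have $t_j\sinh(\rho t_j)\le t_j^2e^{\rho-6}$. For $j\notin I$, we use $t_j\sinh(\rho t_j)\le\varepsilon\cosh(\rho t_j)$ instead. The denominator is at least $n$, so

$$\Gamma_Z(x)\le\varepsilon+2e^{\rho-6}/n\le2\varepsilon.$$

If $P_Z$ and $P_{Z'}$ share a class of a partition as in Definition 4.2, then $|\Gamma_Z-\Gamma_{Z'}|\le3\varepsilon$ on the sphere. Thus $\Gamma_Z(z_i')\ge5\varepsilon$ for every $i$, and each $z'_i$ satisfies $|\langle z'_i,z_j\rangle|>1-6/\rho$ for some $j$. For fixed $Z$ and independent uniform $z'_i$, (7) bounds the probability of this event by

$$\big(n(12/\rho)^{(d-1)/2}\big)^n\le\big(n\rho^{-(d-1)/4}\big)^n\le\rho^{-dn/8}.$$

A random $Z'$ is $\gamma$-orthogonal with probability at least $1/2$. So there are at least $\frac12\rho^{dn/8}$ classes, which proves (a).

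**(b)** Let $\alpha=1-1/\rho$. Take $A=\rho I$, $V=-I/\alpha$ and $\operatorname{MLP}=-\alpha\rho\,\mathrm{Id}$. Then $G=1+\rho$ and $L\le C\rho^2$. The layer sends $x$ to $\rho(\operatorname{av}(Z,\rho x)-\alpha x)$.

Suppose that $mk\le\varepsilon e^\rho/(250\rho)$. As the tokens of the $k$ inputs, use $\frac1\rho$-orthogonal vectors $u_1,\dots,u_{mk}$. Given targets $y_j\in B^d(1)$, let $P$ have tokens $p_j=\alpha u_j+y_j/\rho\in B^d(1)$.

For the query $u_j$, the token $p_j$ has logit at least $\rho-2$, and every other token of $P$ has logit at most $2$. Therefore

$$\big\|\rho(\operatorname{av}(P,\rho u_j)-\alpha u_j)-y_j\big\|=\rho\,\|\operatorname{av}(P,\rho u_j)-p_j\|\le2\rho\,mk\,e^{4-\rho}\le\varepsilon/2.$$

After enough repetitions of $P$, the total error is at most $\varepsilon$. Every list of targets is thus accessible.

**(c)** Let $k=\lfloor\varepsilon e^{2\rho}/(1500\rho)\rfloor$, and assume $k\ge1$. Define $a$ by $e^{2a+2}=k-1+e^4$, so that $1\le a\le\rho-5$. Put $\alpha=\sqrt{a/\rho}$ and $\beta=2/\sqrt\rho$.

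Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$, and choose $\frac1{100}$-orthogonal vectors $u_1,\dots,u_k\in\mathbb R^{d-1}$. For targets $(t_j,y_j)\in B^d(1)$, the inputs and the pre-prompt tokens are

$$x_i=(\alpha,\ \beta u_i),\qquad p_j=\big(-\alpha,\ \beta(u_j+y_j/100)\big).$$

All of them have squared norm at most $(a+4.1)/\rho\le1$.

*First layer.* Take $A_1=\rho\operatorname{diag}(-1,I)$ and $V_1=e_1e_1^\top$. The MLP replaces the first coordinate $z_1$ by $\sqrt\rho\,\operatorname{clip}(2z_1/\alpha+2)$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. The layer leaves the other coordinates unchanged. Hence $r_1=\sqrt{\rho+1}$ is a valid bound for all sequences, and we may take $\lambda_1=2\rho$.

Run the layer on $[P,x_i]$. For the query $p_j$, the logit of $x_i$ is within $1/8$ of $a+4\cdot\mathbf 1_{i=j}$. The logit of $p_{j'}$ is within $1/8$ of $-a+4\cdot\mathbf 1_{j=j'}$. By the choice of $a$, the exponentials of the latter logits sum to $e^{a+2}$, up to a factor $e^{\pm1/8}$. The weight $\omega_j$ that $p_j$ gives to $x_i$ therefore satisfies

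$$\Big|\log\frac{\omega_j}{1-\omega_j}-(4\cdot\mathbf 1_{i=j}-2)\Big|\le\frac14.$$

So $\omega_i\ge3/4$, and $\omega_j\le1/4$ for $j\ne i$.

Before the MLP, the first coordinate of $p_j$ is $-2\alpha(1-\omega_j)$. This is at least $-\alpha/2$ for $j=i$ and at most $-3\alpha/2$ otherwise. The first coordinate of the input token is nonnegative. After the MLP, the first coordinate is thus $\sqrt\rho$ for $x_i$ and $p_i$, and $-\sqrt\rho$ for all other tokens.

*Second layer.* Take $A_2=\frac\rho{\rho+1}e_1e_1^\top$, $V_2=-I$ and $\operatorname{MLP}_2=-100\sqrt\rho\,\mathrm{Id}$. Then $\|A_2\|r_1^2=\rho$, and $G,L\le C\rho^{7/2}$. The layer sends $x$ to $100\sqrt\rho\,(\operatorname{av}(Z,A_2x)-x)$.

The input token gives equal logits to itself and to $p_i$. All other logits are smaller by $2\rho^2/(\rho+1)\ge2\rho-2$, so the other tokens have total weight at most $\frac k2e^{2-2\rho}$. Without them, the output would be

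$$100\sqrt\rho\cdot\tfrac12\,(0,\ \beta y_i/100)=(0,y_i).$$

They change this output by at most

$$100\sqrt\rho\cdot2\sqrt{\rho+1}\cdot\tfrac k2e^{2-2\rho}\le750\rho\,k\,e^{-2\rho}\le\varepsilon/2.$$

The targets are therefore accessible whenever $|t_j|\le\varepsilon/2$ for all $j$. A uniform point of the ball is a uniform point of the sphere multiplied by a scalar in $[0,1]$. By (7), this condition holds for a proportion at least $1-ke^{-(d-1)\varepsilon^2/8}\ge1/2$ of the targets. ∎

## F Proof of Theorem 5.2

Fix an integer $d'\ge2$. In this appendix, constants depend on $d'$, and $n$ is large.

**The transformer.** Tokens have the form $(x,u,a,b,o)\in\mathbb R^{d'}\times\mathbb R^{d'}\times\mathbb R^3$.

- In the first layer, the logit is the inner product of the key's block $x$ with the query's block $u$. The head adds the weighted average of $a$ to $b$. The MLP replaces $b$ by $\operatorname{ReLU}(b)$.
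- In the second layer, all logits vanish. The head adds the average of $b$ to $o$. The MLP is the identity.

Take the input $(x,0,1,0,0)$ with $\|x\|\le1$. For a set $I$ of $n$ unit vectors, take the pre-prompt with tokens $(0,u,0,-\frac1{n+1},0)$, $u\in I$.

After the first layer, the input token has $b=\frac1{n+1}$. The token indexed by $u$ has $b=\operatorname{ReLU}\big(\frac{e^t}{n+e^t}-\frac1{n+1}\big)$, where $t=\langle u,x\rangle$. The last coordinate of the final output is therefore

$$\frac1{(n+1)^2}\Big(1+\sum_{u\in I}\zeta(\langle u,x\rangle)\Big),\qquad\zeta(t)=\frac{n\operatorname{ReLU}(e^t-1)}{n+e^t}.\tag{8}$$

The function $\zeta$ vanishes for $t\le0$, and $\zeta'(0^+)=\frac n{n+1}\ge\frac12$. On $[0,1]$, it is smooth, and it and its first three derivatives are bounded uniformly in $n$.

**Test functions.** By a packing argument on the sphere, there are unit vectors $u_1,\dots,u_{2n}$ such that the distance from $u_i$ to the line $\mathbb Ru_j$ is at least $\delta=cn^{-1/(d'-1)}$ for $i\ne j$. Fix a smooth radial function $\chi\ge0$, supported in the open unit ball, with $\chi(0)>0$. Put

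$$\chi_i(x)=\chi(x)\exp\big(\mathrm i\,\delta^{-2}\langle u_i,x\rangle\big),\qquad\zeta_j(x)=\zeta(\langle u_j,x\rangle).$$

For $i\ne j$, there is a unit vector $v\perp u_j$ with $\langle v,u_i\rangle\ge\delta$. Along $v$, the function $\zeta_j$ and the phase of $\chi_j$ are constant, while the phase of $\chi_i$ has derivative at least $\delta^{-1}$. Integrating by parts $d'+4$ times along $v$ gives

$$\Big|\int\zeta_j\chi_i\Big|+\Big|\int\chi_i\overline{\chi_j}\Big|=O(\delta^{d'+4})=O(\delta^5/n).\tag{9}$$

Let $\mu$ be the one-dimensional marginal of $\chi$. It is smooth, vanishes near $1$, and satisfies $\mu(0)>0$. Three integrations by parts on $[0,1]$ give

$$\int\zeta_i\chi_i=\int_0^1\zeta(t)\mu(t)e^{\mathrm it/\delta^2}\,\mathrm dt=-\zeta'(0^+)\mu(0)\,\delta^4+O(\delta^6).\tag{10}$$

**The packing.** Group the $u_i$ into $n$ pairs, and let a binary word select one vector in each pair. The Gilbert–Varshamov bound gives at least $e^{n/8}$ sets $I$ whose pairwise symmetric differences have at least $n/2$ elements.

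For two such sets, let $\varphi=\sum_{u_j\in I}\zeta_j-\sum_{u_j\in I'}\zeta_j$. By (9) and (10), $|\int\varphi\chi_i|\ge c\delta^4$ for every $u_i$ in the symmetric difference. By (9), the Gram matrix of the $\chi_i$ has bounded absolute row sums, hence bounded operator norm. Consequently

$$\sup_{\|x\|\le1}|\varphi(x)|^2\ \ge\ c\int_{\|x\|\le1}\varphi^2\ \ge\ c\sum_i\Big|\int\varphi\chi_i\Big|^2\ \ge\ c\,n\,\delta^8.$$

By (8), the outputs of the two pre-prompts differ, on some input, by at least $cn^{-3/2-4/(d'-1)}$. Hence $H_1(\varepsilon)\ge n/8$ whenever $\varepsilon$ is smaller than this quantity. Taking the largest such $n$ gives, for all small $\varepsilon$,

$$H_1(\varepsilon)\ge c\,\varepsilon^{-1/(3/2+4/(d'-1))}.$$

It remains to choose $d'$ so large that $1/(3/2+4/(d'-1))>2/3-\gamma$. ∎
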